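# Near-Optimal Round Complexity of Penalty-Based Decentralized Bilevel Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalty-based decentralized methods replace the consensus constraints of a bilevel program by quadratic penalties with parameters $\alpha$ and $\beta$. For non-convex objectives, gradient-type methods need on the order of $1/\epsilon$ communication rounds to bring the mean squared hyper-gradient of the penalized problem below $\epsilon$. This paper determines how many rounds are necessary when messages and local computation are unrestricted. The answer is $\tilde\Theta(\xi\epsilon^{-1/3})$, where $\xi=\min\{\alpha,\beta\}^{-1/2}$. More precisely, it is $\tilde\Theta\big(\xi\min\{(\Delta/\epsilon)^{1/2},(D^2/\epsilon)^{1/3}\}\big)$, where $\Delta$ and $D^2$ are the initial gap and the squared distance to a minimizer, per agent. The upper bound holds on every network and in every dimension, involves no spectral gap, and requires only the standard assumptions. In the algorithm, random clusters of agents plan whole descent paths, which their members follow for a time that grows with their depth in the cluster. The same algorithm accelerates every smooth coercive objective with local interactions. The lower bound holds for all randomized protocols, already on a cycle with scalar variables. We also prove that $\tilde\Theta(\xi\Delta/\epsilon)$ rounds is optimal for gradient-type methods, and that stationarity at every agent takes $\tilde\Theta(\xi\epsilon^{-1/2})$ rounds.

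## 1 Introduction

Bilevel programs describe hyperparameter optimization, meta-learning and other tasks in which one optimization problem is nested in another. When the data are spread over a network, a common approach gives each agent its own variables and penalizes disagreement between neighbors. This underlies decentralized gradient descent [2] and Network Newton [3]. With a fixed penalty, it is also the standard model of graph-regularized multi-task learning [4].

Nazari, Mousavi, Ataee Tarzanagh and Michailidis [1] applied the penalty to both levels of a bilevel program. They observed that the hyper-gradient of the penalized problem can be approximated from a bounded neighborhood of each agent, and built their method DAGM on this fact. Their measure of efficiency is the number of communication rounds needed to reach a stationary point.

This raises a basic question. If a hyper-gradient is determined by nearby data, how far must information travel to determine a *stationary point*? The consensus problem is global and in general requires as many rounds as the diameter. The penalized problem does not. Gradient descent suggests $1/\epsilon$ rounds, and oracle lower bounds suggest that non-convexity rules out acceleration. We show that the true exponent is $1/3$. The contributions are as follows.

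- **Acceleration without Convexity:** We develop the Decentralized Path Planning Method (DPPM). On any network, it reaches mean squared hyper-gradient $\tilde O(\min\{\Delta/T^2,(D^2+\Delta)/T^3\})$ in $\tilde O(\xi T)$ rounds (Theorems 1 and 2).
- **A Matching Lower Bound:** No randomized protocol improves this rate by more than logarithmic factors, whatever it computes or transmits (Theorem 3). We also determine the complexity of making every agent stationary (Theorem 4).
- **Separation from Gradient-Type Methods:** For methods that move only in response to a nonzero gradient, the optimal rate is $\Delta/T$, even if they exchange Hessians (Theorem 5).

These results count rounds. DPPM sends descriptions of local functions and solves non-convex subproblems, so it is not a practical replacement for DAGM. Its role is to locate the limit imposed by the network.

**Organization:** Section 2 reviews earlier work, and Section 3 states the problem and the model. Section 4 describes DPPM, Section 5 contains the theorems, and Section 6 concludes. All proofs are in the supplementary material.

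**Notation.** For $x=[x_1;\dots;x_n]$, we write $\|x\|=\|x\|_2$ for the Euclidean norm, $|x|\in\mathbb R^n$ for the vector of block norms, and $\|x\|_\infty=\max_i\|x_i\|$. The vector $1_Sx$ keeps the blocks in $S$ and sets the others to zero. Matrices of size $n\times n$ act blockwise, and $\nabla_i$ is the gradient in block $i$. A function is $\ell$-smooth if its gradient is $\ell$-Lipschitz. Constants $c,C>0$ depend only on $L$ and $\mu$ below and may change from line to line. A tilde hides powers of logarithms of the parameters, including $n$.

## 2 Related Work

**Bilevel Optimization over Decentralized Networks.** Hyper-gradient methods [5] were extended to networks in [6, 7], with communication of matrices. DAGM [1] communicates only vectors. For the penalized objective, the analysis in [1] gives order $\Delta/(\alpha\epsilon)$ outer iterations with order $1/\beta$ inner rounds each.

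**Complexity of Stationary Points.** First-order methods need $\Omega(1/\epsilon)$ queries to reach $\|\nabla f\|^2\le\epsilon$ [8]. Up to logarithms, this holds already in dimension six [9]. Decentralized first-order methods need $\Omega(1/\epsilon)$ rounds [10]. These bounds restrict access to the functions, so they do not apply to general protocols. The rate $\Delta/T^2$ in Theorem 2 is the one attained by optimal first-order methods for *convex* functions [11].

**Locality of Graph-Structured Problems.** Decay of sensitivity leads to local algorithms and overlapping decomposition methods [17, 18, 19]; see also the message-passing approach of [20]. The fast rates in this literature rely on convexity or on second-order conditions near a solution.

The closest non-convex result is due to Balliu et al. [13]. They find local optima of finite-label potentials on bounded-degree graphs in polylogarithmically many rounds, by repeated improvement inside random clusters. Their bound is quadratic in the ratio of the largest to the smallest improvement. The analogue of that ratio here is $1/\epsilon$, so their bound gives no acceleration over gradient descent. We know of no earlier $o(1/\epsilon)$ round bound for general smooth non-convex objectives with local interactions.

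**Origins of the Tools.** Our clustering is a Poisson version of exponential shifts [14], and uses the gap between the two best shifts as in [15]. Exact optimization inside clusters is standard [16]. The path functional in Section 4.2 is a discrete weighted energy-dissipation functional [21]. The change of variables in Lemma 1 appears in [4], and the polynomial argument for decay goes back to [24]. The upper bound in Theorem 4 combines the plan of [13] with accumulated proximal terms, as in [22, 23]. The lower bounds use the sliding method [25] and the device of designing a nonlinearity around a prescribed front [26]. The main new ingredients are Lemmas 3 and 5.

| Method | $\frac1n\mathbb E\lVert\nabla F\rVert^2\le\epsilon$ | $\max_i\lVert\nabla_iF\rVert^2\le\epsilon$ |
|---|---|---|
| DAGM, as analyzed in [1] | $\tilde O(\Delta/(\alpha\beta\epsilon))$ | not studied |
| Best gradient-type method (Theorem 5) | $\tilde\Theta(\xi\Delta/\epsilon)$ | $\Omega(n)$ |
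| **Best protocol** (Theorems 2–4) | $\tilde\Theta\big(\xi\min\{(\Delta/\epsilon)^{1/2},(D^2/\epsilon)^{1/3}\}\big)$ | $\tilde\Theta(\xi\epsilon^{-1/2})$ |

*Table 1. Worst-case communication rounds for the non-convex penalized problem on large networks. The last column uses Assumption 4.*

## 3 Penalized Bilevel Optimization over a Network

Agents $1,\dots,n$ form a connected undirected graph with distance $\operatorname{dist}$. Agent $i$ holds $f_i,g_i:\mathbb R^{d_1}\times\mathbb R^{d_2}\to\mathbb R$. Let $W$ be a mixing matrix and let $\Lambda=I-W$. For $\alpha,\beta\in(0,1]$, the penalized problem of [1] is

$$
\begin{aligned}
\min_x\ F(x)&:=\frac1{2\alpha}x^\top\Lambda x+\Phi(x),\qquad \Phi(x):=\sum_{i=1}^nf_i\big(x_i,y_i^*(x)\big),\\
y^*(x)&:=\arg\min_y\Big\{G(x,y):=\frac1{2\beta}y^\top\Lambda y+\sum_{i=1}^ng_i(x_i,y_i)\Big\}.
\end{aligned}\tag{1}
$$

Set $\xi:=\min\{\alpha,\beta\}^{-1/2}$. Assumptions 1 and 2 are in force throughout.

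**Assumption 1 (Mixing matrix).** $W$ is symmetric, nonnegative and doubly stochastic, and $w_{ij}=0$ if $\operatorname{dist}(i,j)>1$.

**Assumption 2 (Local functions).** For every $i$:

- $f_i$ is $L$-smooth and $\|\nabla_yf_i\|\le L$.
- $g_i$ is $C^2$, with $\mu I\preceq\nabla_y^2g_i\preceq LI$, $\|\nabla^2_{xy}g_i\|\le L$ and $\|\nabla_yg_i(0,0)\|\le L$.
- $\nabla_y^2g_i$ and $\nabla^2_{xy}g_i$ are $L$-Lipschitz.

**Assumption 3 (Initialization).** $F(0)-\inf F\le n\Delta$, and $F$ has a minimizer $x^*$ with $\|x^*\|^2\le nD^2$. We allow $D=\infty$, which drops the second condition.

The next assumption is used only for guarantees at every agent. It describes a Lipschitz loss with weight decay.

**Assumption 4.** $\|\nabla_xf_i(x,y)-x\|\le L$ for all $i,x,y$.

**Protocols.** We use the LOCAL model [12]. Each agent knows its label, its functions, its row of $W$, the numerical parameters and a common random seed. In each round it exchanges arbitrary messages with its neighbors. After $R$ rounds, its output $\hat x_i$ is therefore a function of the seed and of the data within distance $R$. Our algorithms need no further knowledge of the network. Our lower bounds hold even if the network is known.

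### 3.1 A Finite-Range Reformulation and its Properties

Problem (1) has smoothness constant of order $1/\alpha$, and its lower level couples all agents. The first lemma removes both difficulties.

Call a function $\Psi$ **$\rho$-local** if $\nabla_i\Psi(u)$ depends only on the blocks $u_j$ and the data of the agents $j$ with $\operatorname{dist}(i,j)\le\rho$. Write $\Psi^*=\inf\Psi$. Call agent $i$ **idle** if $\nabla f_i(0,0)=0$ and $\nabla_yg_i(0,0)=0$.

**Lemma 1.** *Let $0<\nu\le1/64$. For some $\rho=O(\xi\log(n\xi/\nu))$, there are a $C$-smooth, $\rho$-local function $\Psi$ and a map $u\mapsto x^+(u)$, computable in $2\rho$ rounds, with the following properties.*

*(a) Suppose Assumption 3 holds and $\nu\le\Delta$. Then $\Psi$ is coercive, $\Psi(0)-\Psi^*\le4n\Delta$, and a minimizer satisfies $\|u^*\|^2\le Cn(D^2+\Delta)$. Moreover,*
$$\|\nabla F(x^+(u))\|^2\le C\|\nabla\Psi(u)\|^2+C\nu\big(\Psi(u)-\Psi^*+n\Delta\big).$$

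*(b) Under Assumption 4, there is a constant $C_1$ such that $\|\nabla\Psi(u)-u\|_p\le\frac12\|u\|_p+C_1n^{1/p}$ for $p\in\{2,\infty\}$. Moreover,*
$$\|\nabla F(x^+(u))\|_\infty\le C\|\nabla\Psi(u)\|_\infty+C\nu\sqrt n\,(1+\|u\|_\infty).$$

*(c) If all agents within distance $\rho$ of $i$ are idle, then $\nabla_i\Psi(0)=0$.*

## 4 DPPM Algorithm

In this section, $\Psi$ is any coercive, $1$-smooth, $\rho$-local function with $\rho\ge1$, and $u^*$ is a minimizer.

### 4.1 Random Heights and Path Truncation

**Lemma 2.** *For $\theta\in(0,\frac12]$, the seed determines integer heights $\chi_i\ge0$, a partition of $\{i:\chi_i\ge1\}$ into clusters, and a number $H\ge0$ such that:*

*(a) $\Pr[\chi_i\ge t]=(1-\theta)^t$ for all $i$ and all integers $t\ge0$.*

*(b) If $\operatorname{dist}(i,j)\le\rho$, then $|\chi_i-\chi_j|\le1$, and $i,j$ do not lie in two different clusters.*

*(c) In $O(\rho(1+H)/\theta)$ rounds, each agent can learn its cluster and all data within distance $\rho$ of that cluster. The number $H$ depends only on $n$ and the seed, and $\mathbb EH=O(\log 2n)$.*

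By (b), clusters do not interact. If each $h_{\mathcal C}$ is supported on the cluster $\mathcal C$, then integrating the gradient gives

$$\Psi\Big(u+\sum_{\mathcal C}h_{\mathcal C}\Big)-\Psi(u)=\sum_{\mathcal C}\big(\Psi(u+h_{\mathcal C})-\Psi(u)\big).\tag{2}$$

Each cluster can evaluate its own term.

A *path from $u$* is a sequence $\gamma=(\gamma^t)_{t\ge0}$ of points with $\gamma^0=u$. A good path may depend on the data of the whole network. The next lemma shows that little is lost if agent $i$ leaves the path at time $\chi_i$.

**Lemma 3 (Truncation).** *Fix a path $\gamma$, draw the heights, and let $z_i^t=\gamma_i^{\min\{t,\chi_i\}}$. For all $t\ge0$,*
$$\mathbb E\big[\Psi(z^{t+1})-\Psi(z^t)\big]\le(1-\theta)^{t+1}\Big(\Psi(\gamma^{t+1})-\Psi(\gamma^t)+\theta\|\gamma^{t+1}-\gamma^t\|^2\Big).$$

This is the source of the acceleration. With $\theta=1/T$, about $T$ steps of the path survive. Each step is charged only $1/T$ times its squared length, so it can be as long as $T$ gradient steps. Clusters of radius $\tilde O(\rho T)$ can thus match about $T^2$ gradient steps. They need not know $\gamma$, because its truncation is among the plans they optimize over.

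### 4.2 The Structure of DPPM

Let $N_\theta$ be geometric on $\{1,2,\dots\}$ with mean $1/\theta$. For a path $\gamma$ from $u$, define its gain and the best gain from $u$ by

$$J_{\theta,\lambda}(\gamma):=\Psi(u)-\mathbb E\Big[\Psi(\gamma^{N_\theta})+\lambda\sum_{t<N_\theta}\|\gamma^{t+1}-\gamma^t\|^2\Big],\qquad V_{\theta,\lambda}(u):=\sup_\gamma J_{\theta,\lambda}(\gamma).$$

Write $V_\theta=V_{\theta,\theta}$. Clearly $0\le V_{\theta,\lambda}(u)\le\Psi(u)-\Psi^*$. For an eventually constant path,

$$J_{\theta,\lambda}(\gamma)=\sum_{t\ge0}(1-\theta)^t\Big(\Psi(\gamma^t)-\Psi(\gamma^{t+1})-\lambda\|\gamma^{t+1}-\gamma^t\|^2\Big).\tag{3}$$

> **Algorithm 1: Cluster updates.** Both routines first draw fresh heights with parameter $\theta$. Agents of height zero do not move. The members of a cluster break ties by a common rule.
>
> $\mathrm{Sweep}(u,\theta)$: Each cluster minimizes $\Psi$ over its own blocks.
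>
> $\mathrm{Move}(u,\theta)$:
> 1. Each cluster considers the eventually constant paths from $u$ that change only its own blocks. It picks one whose gain $J_{\theta,\theta}$ is at least half the supremum.
> 2. The agents draw one common $N_\theta$, and all clusters follow their paths for $N_\theta$ steps.

**Lemma 4.** *(a) If $u'=\mathrm{Sweep}(u,\theta)$, then $\Psi(u')\le\Psi(u)$ and $\mathbb E[\Psi(u')-\Psi^*]\le\frac32\theta\|u-u^*\|^2$.*

*(b) If $u'=\mathrm{Move}(u,\theta)$ and $\mathcal E$ is the sum of the squared lengths of the steps taken, then $\mathbb E[\Psi(u')+\theta\mathcal E]\le\Psi(u)-\frac14V_{2\theta}(u)$.*

A decrease in $\Psi$ does not by itself give a small gradient, since a long move can end on a steep slope. The quantity that controls the gradient is $V_1$. The single step $-\frac13\nabla\Psi(u)$ shows that

$$\|\nabla\Psi(u)\|^2\le6V_1(u).\tag{4}$$

DPPM therefore passes from $V_a$ with $a\approx1/T$ to $V_1$ in stages.

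> **Algorithm 2: DPPM**, with input $T\ge64$.
> 1. Let $S$ be the largest integer with $T^{2^{-S}}\ge8$. Set $a_j=T^{2^{j-S}-1}$ for $0\le j\le S$.
> 2. Set $u^{(0)}=\mathrm{Sweep}(0,1/T)$.
> 3. For $j=0,\dots,S-1$, set $u^{(j+1)}=\mathrm{Stage}(u^{(j)},a_j,a_{j+1})$.
> 4. Return $\hat u=u^{(S)}$.
>
> $\mathrm{Stage}(u,a,b)$: Draw $M$ geometric on $\{1,2,\dots\}$ with mean $b^2/(16a^2)$. Starting from $u$, apply $\mathrm{Move}(\cdot,b/2)$ a total of $M-1$ times.

**Lemma 5 (Change of scale).** *Let $0<8a\le b\le1$ and $u'=\mathrm{Stage}(u,a,b)$. Then $\mathbb E\Psi(u')\le\Psi(u)$ and*
$$\mathbb EV_b(u')\le64\,(a/b)^2\,V_a(u).$$
*The expected number of rounds is $O(\rho\log(2n)\,b/a^2)$.*

## 5 Convergence Analysis

The first theorem makes no use of the bilevel structure.

**Theorem 1 (Local objectives).** *Let $\Psi$ be coercive, $1$-smooth and $\rho$-local, and let $T\ge64$. DPPM can be run in $O(\rho T\log(2n)\log\log T)$ rounds so that*
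$$\mathbb E\|\nabla\Psi(\hat u)\|^2\le C\log^6T\cdot\min\Big\{\frac{\Psi(0)-\Psi^*}{T^2},\frac{\|u^*\|^2}{T^3}\Big\}$$
*and $\mathbb E[\Psi(\hat u)-\Psi^*]\le2(\Psi(0)-\Psi^*)$.*

**Theorem 2 (Non-convex bilevel problems).** *Suppose Assumption 3 holds, and let $T\ge64$. On every network, there is a protocol with $O\big(\xi T\log^3(n\xi T/\min\{1,\Delta\})\big)$ rounds such that*
$$\frac1n\mathbb E\|\nabla F(\hat x)\|^2\le C\log^6T\cdot\min\Big\{\frac\Delta{T^2},\frac{D^2+\Delta}{T^3}\Big\}.$$

All lower bounds use the following **cycle setting**. The network is the $n$-cycle with its Metropolis weights, all equal to $1/3$. The constants satisfy $L\ge4$ and $\mu\le1$. The number of rounds $R$ satisfies $n\ge8R$ and $T:=R/\xi\ge T_0$, where $T_0$ is an absolute constant. The penalties $\alpha,\beta\in(0,1]$ and the dimensions $d_1,d_2\ge1$ are arbitrary.

**Theorem 3 (Lower bound).** *In the cycle setting, let $0<\Delta\le D^2\le1$. For every randomized $R$-round protocol, there is an instance satisfying Assumption 3 on which*
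$$\frac1n\mathbb E\|\nabla F(\hat x)\|^2\ge c\min\Big\{\frac\Delta{T^2\log T},\frac{D^2}{T^3}\Big\}.$$

In the hard instance, $F$ has two stable phases, and a few agents privately select one of them. A weak force pushes any front between the phases away from these agents. Their choice must therefore be followed far away, unless a gradient of order $1/T$ remains at the front.

**Corollary 1.** *Let $0<\Delta\le D^2\le1$ and $\epsilon\le c\Delta$. The worst-case number of rounds needed for $\frac1n\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon$ on $n$-agent networks is*
$$\tilde\Theta\Big(\xi\min\big\{(\Delta/\epsilon)^{1/2},\ (D^2/\epsilon)^{1/3}\big\}\Big),$$
*provided $n$ is at least a constant multiple of the expression in parentheses.*

**Theorem 4 (Every agent).** *Under Assumption 4, for every $T\ge64$ and on every network, there is a protocol with $O(\xi T\log^4(n\xi T))$ rounds that achieves $\|\nabla F(\hat x)\|_\infty\le C/T$ with probability at least $0.9$. In the cycle setting, every $R$-round protocol has $\|\nabla F(\hat x)\|_\infty\ge c/T$ with probability at least $1/2$ on some instance satisfying Assumption 4.*

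### 5.1 Comparison of Communication Complexity with Gradient-Type Methods

Call an $R$-round protocol **reactive** if $\hat x_i=0$ whenever all agents within distance $R$ of $i$ are idle. DAGM started at zero is reactive. So are its variants with momentum, gradient tracking or Newton steps, since all their updates vanish in an idle region.

**Theorem 5 (Reactive protocols).** *Under Assumption 3, a reactive protocol achieves $\frac1n\mathbb E\|\nabla F(\hat x)\|^2\le C\Delta/T$ in $\tilde O(\xi T)$ rounds. In the cycle setting with $0<\Delta\le D^2\le1$, every reactive $R$-round protocol has:*

- *$\frac1n\|\nabla F(\hat x)\|^2\ge c\Delta/T$ on some instance satisfying Assumption 3;*
- *$\|\nabla F(\hat x)\|_\infty\ge c$ on some instance satisfying Assumption 4.*

Thus larger messages alone do not improve the exponent. A faster method must move agents at which no gradient has yet arrived.

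The lower bounds hold for all $n\ge8R$. Hence the round complexity of (1) does not decrease with the number of agents when $\Delta$ is fixed. The factor $1/n$ in the non-convex bound of [1] multiplies the total gap, which is $n\Delta$ in our notation.

## 6 Conclusion

Up to logarithms, the penalized non-convex bilevel problem has round complexity $\xi\epsilon^{-1/3}$, against $\xi\epsilon^{-1}$ for gradient-type methods. The two penalties enter only through the smaller of their parameters, so nesting does not multiply their costs.

The results concern (1) with given penalties. They say nothing new about the consensus limit, where $\xi$ exceeds the diameter. It remains open whether the powers of $\log n$ are needed on general networks, and how much of the acceleration survives with short messages or polynomial-time computation.

## References

[1] P. Nazari, A. Mousavi, D. Ataee Tarzanagh, G. Michailidis. A penalty-based method for communication-efficient decentralized bilevel programming. arXiv:2211.04088.

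[2] K. Yuan, Q. Ling, W. Yin. On the convergence of decentralized gradient descent. *SIAM J. Optim.*, 2016.

[3] A. Mokhtari, Q. Ling, A. Ribeiro. Network Newton distributed optimization methods. *IEEE Trans. Signal Process.*, 2017.

[4] W. Wang, J. Wang, M. Kolar, N. Srebro. Distributed stochastic multi-task learning with graph regularization. arXiv:1802.03830.

[5] S. Ghadimi, M. Wang. Approximation methods for bilevel programming. Preprint, 2018.

[6] X. Chen, M. Huang, S. Ma. Decentralized bilevel optimization. Preprint, 2022.

[7] S. Yang, X. Zhang, M. Wang. Decentralized gossip-based stochastic bilevel optimization over communication networks. *NeurIPS*, 2022.

[8] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[9] W. Ou. Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959.

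[10] H. Sun, M. Hong. Distributed non-convex first-order optimization and information processing: lower complexity bounds and rate optimal algorithms. *IEEE Trans. Signal Process.*, 2019.

[11] D. Kim, J. Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. *J. Optim. Theory Appl.*, 2021.

[12] N. Linial. Locality in distributed graph algorithms. *SIAM J. Comput.*, 1992.

[13] A. Balliu, T. Boudier, F. d'Amore, F. Kuhn, D. Olivetti, G. Schmid, J. Suomela. Distributed algorithms for potential problems. arXiv:2507.12038.

[14] G. Miller, R. Peng, S. C. Xu. Parallel graph decompositions using random shifts. *SPAA*, 2013.

[15] M. Elkin, O. Neiman. Distributed strong diameter network decomposition. *PODC*, 2016.

[16] M. Ghaffari, F. Kuhn, Y. Maus. On the complexity of local distributed graph problems. *STOC*, 2017.

[17] P. Rebeschini, S. Tatikonda. Locality in network optimization. *IEEE Trans. Control Netw. Syst.*, 2019.

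[18] S. Shin, V. Zavala, M. Anitescu. Decentralized schemes with overlap for solving graph-structured optimization problems. arXiv:1810.00491.

[19] R. Ni, H. Wang, S. Na, S. Shin, M. Anitescu. Parallel sequential quadratic programming with overlapping graph decomposition and exact augmented Lagrangian. arXiv:2402.17170.

[20] K. Ding, M. Maros, G. Scutari. A new decomposition paradigm for graph-structured nonlinear programs via message passing. arXiv:2512.24676.

[21] A. Mielke, U. Stefanelli. Weighted energy-dissipation functionals for gradient flows. *ESAIM Control Optim. Calc. Var.*, 2011.

[22] J. Borwein, D. Preiss. A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. *Trans. Amer. Math. Soc.*, 1987.

[23] Z. Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. *NeurIPS*, 2018.

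[24] S. Demko, W. Moss, P. Smith. Decay rates for inverses of band matrices. *Math. Comp.*, 1984.

[25] H. Berestycki, L. Nirenberg. On the method of moving planes and the sliding method. *Bol. Soc. Brasil. Mat.*, 1991.

[26] S. Flach, Y. Zolotaryuk, K. Kladko. Moving lattice kinks and pulses: an inverse method. *Phys. Rev. E*, 1999.

[27] L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

---

# Supplementary Material

For $\eta>0$, let $P_\eta:=(I+\Lambda/\eta)^{-1}$. Both $P_\eta$ and $P_\eta^{1/2}$ are averages of the matrices $e^{-t\Lambda/\eta}$ over a Gamma-distributed $t$. They are therefore symmetric, nonnegative and doubly stochastic. In particular, they have norm at most one for both $\|\cdot\|$ and $\|\cdot\|_\infty$.

## S1 Proofs of the Main Theorems

Lemmas 1–5 are proved in Section S2. Corollary 1 follows by solving the bounds of Theorems 2 and 3 for $T$.

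### S1.1 Proof of Theorem 1

The schedule satisfies
$$a_0<64/T,\qquad a_S=1,\qquad a_{j+1}\ge8a_j,\qquad a_{j+1}/a_j^2=T,\qquad 2^S\le\log T.$$
By Lemma 4(a),
$$\mathbb EV_{a_0}(u^{(0)})\le\mathbb E[\Psi(u^{(0)})-\Psi^*]\le\min\Big\{\Psi(0)-\Psi^*,\ \frac{3\|u^*\|^2}{2T}\Big\}.$$
Applying Lemma 5 to each stage and then (4), we get
$$\mathbb E\|\nabla\Psi(\hat u)\|^2\le6\cdot64^Sa_0^2\,\mathbb EV_{a_0}(u^{(0)})\le\frac{C\log^6T}{T^2}\,\mathbb EV_{a_0}(u^{(0)}).$$
The same lemmas give $\mathbb E\Psi(\hat u)\le\Psi(0)$. The sweep and each stage take $O(\rho T\log2n)$ rounds in expectation.

The number of rounds depends only on the seed and the public parameters. The agents can therefore draw the seed, by rejection, conditioned on this number being at most twice its mean. That event has probability at least $1/2$, so conditioning at most doubles the expectation of any nonnegative quantity. ∎

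### S1.2 Proof of Theorem 2

Apply Lemma 1 with $\nu=\min\{1,\Delta\}/T^3$. Run DPPM on $\Psi$ divided by its smoothness constant, and return $x^+(\hat u)$. Theorem 1 bounds the first term on the right in Lemma 1(a). The second term has expectation at most $Cn\Delta/T^3$. ∎

### S1.3 Proof of Theorem 3

It suffices to take $d_1=d_2=1$. Any further coordinates of $x$ or $y$ receive the term $\frac12\|\cdot\|^2$ in $f_i$ or $g_i$, respectively. Constants in this proof are absolute, and $T_0$ is taken large enough.

**Step 1: Kernels.** On the cycle, $(P_\eta v)_k=\mathbb Ev_{k+Z_\eta}$, where
$$\Pr[Z_\eta=j]=\frac{1-\varrho}{1+\varrho}\varrho^{|j|}\quad(j\in\mathbb Z),\qquad \varrho+\varrho^{-1}=2+3\eta,\quad\varrho<1.$$
Here $\mathbb EZ_\eta^2=2/(3\eta)$, and $1-\varrho\asymp\sqrt\eta$ for $\eta\le1$. For $\eta\in\{\alpha,\beta\}$,
$$\mathbb Ee^{Z_\eta/\xi}=\Big(1-\tfrac2{3\eta}\big(\cosh(1/\xi)-1\big)\Big)^{-1}\le2.$$

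Let $\Pi=P_\alpha P_\beta$ and $K=P_\alpha P_\beta^2$. Write $(Kv)_k=\mathbb Ev_{k+Z}$, where $Z$ is the corresponding sum of three independent variables. Then $Z$ is symmetric, and
$$\tfrac23\xi^2\le\mathbb EZ^2\le2\xi^2,\qquad\mathbb Ee^{|Z|/\xi}\le16,\qquad\Pr[|Z|\ge\xi/2]\ge c.\tag{5}$$
The last bound follows from the first two by the Paley–Zygmund inequality. The exponential moment bound also holds for the displacement of $\Pi$.

If the nodes of a set $\mathcal W$ are at pairwise distance at least $\xi$, then for every $e\in\mathbb R^n$,
$$\sum_{k\in\mathcal W}(\Pi e)_k^2\le\frac C\xi\|e\|^2.\tag{6}$$
Indeed, one factor of $\Pi$ is $P_\eta$ with $\eta=\xi^{-2}$. For this factor, $\Pr[Z_\eta=j]\le(C/\xi)e^{-c|j|/\xi}$, so $\sum_{k\in\mathcal W}(P_\eta)_{kj}\le C/\xi$ for every $j$. Now apply Jensen's inequality, and note that the other factor has norm at most one.

**Step 2: The nonlinearity.** Let $h=3\xi$, let $\operatorname{clip}(t)=\max\{-1,\min\{1,t\}\}$, and define
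$$\varphi(t):=\mathbb E\operatorname{clip}(t-Z/h).$$
This function is odd and $1$-Lipschitz. On $[-1,1]$ its slope is at least $\Pr[0\le Z\le h]\ge\frac12(1-\frac29)>\frac13$.

Let $\omega$ be the inverse of $\varphi$ on $[\varphi(-1),\varphi(1)]$, extended by $-1$ on the left and $1$ on the right. Then $\omega$ is odd, nondecreasing and $3$-Lipschitz. Since $\varphi(t)\le t$ for $t\ge0$, we have $\omega(t)\ge t$ on $[0,1]$ and $\omega=1$ on $[1,\infty)$.

**Step 3: The instance.** Place $\lfloor n/(8R)\rfloor\ge n/(16R)$ disjoint arcs on the cycle. Index the nodes of each arc by $k\in[-R,7R)$, and set
$$A_k=1+\frac{|k-3R|}{4R}.$$
Set $A_k=2$ at all remaining nodes. Then $1\le A_k\le2$, and $A$ is $1/(4R)$-Lipschitz on the cycle.

Let $m=\lceil4\xi\log T\rceil$, so that $m+2h\le R$. Each arc receives an independent uniform sign $s$. Its nodes $-m,\dots,-1$ are *sources*. Define
$$q_k(y)=\begin{cases}s&\text{if $k$ is a source,}\\ \omega\big((y-(KA)_k)/A_k\big)&\text{otherwise,}\end{cases}\qquad\tau_k(y)=A_k\big(1+q_k(y)\big)\in[0,4],$$
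$$f_k(x,y)=\tfrac12x^2-\int_0^y\tau_k(t)\,dt,\qquad g_k(x,y)=\tfrac12(y-x)^2.$$
Assumptions 2 and 4 hold. Only the data of the sources depend on the signs.

For any $x$, let $y=y^*(x)=P_\beta x$ and $e=\nabla F(x)$. Abbreviate $q_k=q_k(y_k)$, and let $Aq$ be the entrywise product. Since $e=P_\alpha^{-1}x-P_\beta(A+Aq)$, we have
$$x-\Pi A=\Pi(Aq)+P_\alpha e,\qquad y-KA=K(Aq)+\Pi e.\tag{7}$$

**Step 4: Distance and gap.** The function $F$ is coercive. By (7), its minimizers satisfy $\|x^*\|_\infty\le4$.

Next, $F(0)=0$. Since $x^\top P_\alpha^{-1}x\ge\|x\|^2\ge\|y\|^2$,
$$F(x)\ge\sum_k\Big(\tfrac12y_k^2-\int_0^{y_k}\tau_k\Big).$$
A source contributes at least $-8$. For any other node, first replace $(KA)_k$ by $A_k$ in the definition of $\tau_k$, and write $y_k=A_k(1+v)$. By Step 2, its contribution becomes
$$A_k^2\int_{-1}^v(t-\omega(t))\,dt=A_k^2\int_1^{|v|}(t-\omega(t))\,dt\ge0.$$
The replacement shifts the argument of $\tau_k$ by at most $\mathbb E|Z|/(4R)\le1/T$. As $\tau_k$ is monotone with range in $[0,4]$, this changes its integral by at most $4/T$. Hence
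$$F(0)-\inf F\le\frac{4n}T+\frac{mn}R\le\frac{Cn\log T}T.\tag{8}$$

**Step 5: A small gradient forces the sign to propagate.** Call an arc *good* if $|(\Pi e)_k|\le c_1/T$ for all $k\in[0,3R]$, where $c_1$ is a small constant. Otherwise call it *bad*. We claim that
$$q_k=s\quad\text{for all }k\in[0,2R]\text{ in a good arc.}\tag{9}$$

The proof uses only the second identity in (7) and the relation $q_k=\omega((y-KA)_k/A_k)$. Both are preserved when $q$, $y-KA$ and $e$ change sign. We may therefore assume $s=1$.

Suppose (9) fails. Among the nodes $k\in[0,3R]$ with $q_k<1$, choose one minimizing $k+hq_k$, and put $v=q_k\in[-1,1)$. Then $k\le2R+2h$, so $[k-m,k+m]\subseteq[-m,3R]$. For $|j|\le m$, we have
$$q_{k+j}\ge\operatorname{clip}(v-j/h),\qquad A_{k+j}=A_k-\frac j{4R}.$$
The inequality is trivial if $q_{k+j}=1$, and otherwise follows from the choice of $k$. By (5), the displacements with $|Z|>m$ contribute $O(T^{-2})$. Thus
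$$(K(Aq))_k\ge A_k\varphi(v)+\frac1{4R}\mathbb E\big[-Z\operatorname{clip}(v-Z/h)\big]-CT^{-2}.$$
By symmetry and (5), the expectation on the right equals
$$\tfrac12\mathbb E\Big[|Z|\Big(\operatorname{clip}\big(v+\tfrac{|Z|}h\big)-\operatorname{clip}\big(v-\tfrac{|Z|}h\big)\Big)\Big]\ge\tfrac12\mathbb E\Big[|Z|\min\big\{\tfrac{|Z|}h,1\big\}\Big]\ge c\xi.$$
For small $c_1$ and large $T_0$, (7) now gives $(y-KA)_k>A_k\varphi(v)$. Since $-1\le v<1$, this implies $q_k>v$, a contradiction. This proves (9).

**Step 6: The sign cannot be learned.** Take $x=\hat x$. In each arc, let $\mathcal I=\{R+1,\dots,R+\lceil\xi\rceil\}$. Call $k\in\mathcal I$ *wrong* if $s(\hat x-\Pi A)_k\le0$.

The nodes of $\mathcal I$ are at distance more than $R$ from the sources, so their outputs are independent of $s$. Each node is wrong for at least one value of $s$. Hence, with probability at least $1/2$, at least half of $\mathcal I$ is wrong.

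For $k\in\mathcal I$, row $k$ of $\Pi$ has mass at least $5/6$ on $[0,2R]$. In a good arc, (9) therefore gives $s(\Pi(Aq))_k\ge\frac56-\frac26=\frac12$. By (7),
$$|(P_\alpha e)_k|\ge\tfrac12\quad\text{at every wrong node of a good arc.}\tag{10}$$

It follows that at most $8\|e\|^2/\xi$ good arcs have at least half of $\mathcal I$ wrong. Applying (6) to one violating node from each bad arc shows that at most $CT^2\|e\|^2/\xi$ arcs are bad. Taking expectations,
$$\frac n{32R}\le\frac{CT^2}\xi\,\mathbb E\|e\|^2,\qquad\text{so}\qquad\frac1n\mathbb E\|e\|^2\ge\frac c{T^3}.$$
Some fixed choice of the signs satisfies the same bound.

**Step 7: Scaling.** For $0<a\le1$, replace $\tau_k(y)$ by $a\tau_k(y/a)$. This replaces $F(x)$ by $a^2F(x/a)$ and preserves Assumption 2. By Step 4, Assumption 3 holds for $a^2=c\min\{D^2,\Delta T/\log T\}$. The lower bound becomes $ca^2/T^3$. ∎

### S1.4 Proof of Theorem 4

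**Lower bound.** Use the unscaled instance of Section S1.3. With probability at least $1/2$, the first arc is bad or contains a node satisfying (10). In both cases $\|e\|_\infty\ge c/T$, because $\Pi$ and $P_\alpha$ are stochastic. Then fix the signs.

**Upper bound.** Apply Lemma 1 with $\nu=1/(nT)$, and let $\Psi$ be $\ell$-smooth. Integrating the bound of Lemma 1(b) with $p=2$ gives
$$\Psi(u)-\Psi(0)\ge\tfrac14\|u\|^2-C_1\sqrt n\|u\|.$$
So $\Psi$ is coercive and $\Psi(0)-\Psi^*\le C_1^2n$.

Let $M=\lceil C\log(nT)\rceil$, $\lambda=1/(MT)$ and $\theta=\lambda/(3(\ell+1))$. Starting from $\Psi_0=\Psi$ and $u^0=0$, define for $k=1,\dots,M$
$$\Psi_k=\Psi_{k-1}+\lambda\|\cdot-u^{k-1}\|^2,\qquad u^k=\mathrm{Sweep}(u^{k-1},\theta)\text{ applied to }\Psi_k.$$
Each $\Psi_k$ is coercive, $\rho$-local and $(\ell+1)$-smooth.

Let $\Gamma_k=\Psi_k(u^k)-\min\Psi_k$, and let $\bar u$ minimize $\Psi_k$. Then
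$$\lambda\|\bar u-u^{k-1}\|^2=\Psi_k(\bar u)-\Psi_{k-1}(\bar u)\le\Psi_k(u^{k-1})-\min\Psi_{k-1}=\Gamma_{k-1}.$$
Lemma 4(a), applied to $\Psi_k/(\ell+1)$, gives $\mathbb E\Gamma_k\le\frac12\mathbb E\Gamma_{k-1}$. Also $\|\nabla\Psi_M(u^M)\|^2\le2(\ell+1)\Gamma_M$. Hence $\|\nabla\Psi_M(u^M)\|\le1/T$ with probability at least $0.95$.

We next show that $\|u^k\|_\infty\le2C_1$ for all $k$. Otherwise, take the first violating $k$ and a block $i$ of largest norm. That block has just moved, so $\nabla_i\Psi_k(u^k)=0$. But $\langle\nabla_i\Psi(u^k),u_i^k\rangle>0$ by Lemma 1(b), and $\langle u_i^k-u_i^j,u_i^k\rangle>0$ for all $j<k$. This is a contradiction.

Consequently, with probability at least $0.95$,
$$\|\nabla\Psi(u^M)\|_\infty\le1/T+8C_1M\lambda\le C/T.$$
Return $x^+(u^M)$ and apply Lemma 1(b). The expected number of rounds is $O(M\rho\log(2n)/\theta)=O(\xi T\log^4(n\xi T))$. Stopping at twenty times the mean loses probability at most $0.05$. ∎

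### S1.5 Proof of Theorem 5

**Upper bound.** Take $\Psi$ as in Section S1.2, with smoothness constant $\ell$. Run $\lceil T\rceil$ gradient steps of size $1/\ell$ from zero. Let $u$ be a uniformly random one of the points at which a gradient was taken. Then $\Psi(u)\le\Psi(0)$ and $\mathbb E\|\nabla\Psi(u)\|^2\le8\ell n\Delta/T$. By Lemma 1(a), $x^+(u)$ has the stated accuracy. By Lemma 1(c) and induction, the iterates vanish at agents whose neighborhood of radius $(\lceil T\rceil+2)\rho$ is idle. The formula for $x^+$ in Section S2.1 shows the same for the output, so the protocol is reactive.

**Lower bound.** Modify the instance of Section S1.3 as follows. Take $A\equiv1$ and all signs equal to $1$. At non-sources, set
$$q_k(y)=\omega(y-1+b_0),\qquad b_0:=1-\varphi(1)=\mathbb E\min\{\max\{Z,0\}/h,\,2\}\ge c.$$
Then $\tau_k(0)=0$, so all non-sources are idle. The identities (7) still hold. Also $\|x^*\|_\infty\le2$ and $F(0)-\inf F\le2n$.

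Now call an arc good if $|(\Pi e)_k|\le b_0/2$ on $[0,3R]$. At the node chosen in Step 5,
$$y_k-1+b_0\ge\varphi(v)+b_0/2-CT^{-2}>\varphi(v).$$
So (9) and (10) hold again.

A reactive protocol outputs zero on $\mathcal I$, so every node of $\mathcal I$ is wrong. Every arc is thus bad or satisfies (10) on all of $\mathcal I$. This gives $\|e\|_\infty\ge c$. With (6), it also gives $n/(16R)\le C\|e\|^2/\xi$, that is, $\frac1n\|e\|^2\ge c/T$. Scaling with $a^2=c\Delta$ yields the claim under Assumption 3. ∎

## S2 Proofs of Auxiliary Lemmas

### S2.1 Proof of Lemma 1

Let $P=P_{\beta\mu}$ and $\kappa=L/\mu$. We begin with two estimates for the lower level.

**Lemma 6.** *Let $z$ and $b$ be supported on $B\subseteq\{1,\dots,n\}$. Suppose that $\beta^{-1}(\Lambda z)_j+A_jz_j=b_j$ for $j\in B$, with matrices $A_j\succeq\mu I$. Then $|z|\le\mu^{-1}P|b|$ entrywise.*

*Proof.* If $z_j\ne0$, take the inner product of equation $j$ with $z_j/\|z_j\|$. This gives $\beta^{-1}(\Lambda|z|)_j+\mu|z|_j\le|b|_j$. If $z_j=0$, the left side is nonpositive, so the same inequality holds. Multiply by the nonnegative matrix $\mu^{-1}P$. ∎

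Given sets $B_i\ni i$, let $y^{(i)}(x)$ minimize $G(x,\cdot)$ over vectors supported on $B_i$. Define
$$\hat\Phi(x):=\sum_if_i\big(x_i,y_i^{(i)}(x)\big).$$
If every $B_i$ is the whole network, then $\hat\Phi=\Phi$.

**Lemma 7.** *For any such sets, $\nabla\hat\Phi$ is $L(1+\kappa)^3$-Lipschitz in both $\|\cdot\|$ and $\|\cdot\|_\infty$. Moreover, $\|\nabla_j\hat\Phi(x)-\nabla_xf_j(x_j,y_j^{(j)})\|\le L\kappa$.*

*Proof.* By implicit differentiation,
$$\nabla_j\hat\Phi(x)=\nabla_xf_j(x_j,y^{(j)}_j)-\sum_i\nabla_{xy}^2g_j(x_j,y_j^{(i)})\,v_j^{(i)}.\tag{11}$$
Here $v^{(i)}$ is supported on $B_i$ and solves
$$\beta^{-1}(\Lambda v^{(i)})_j+\nabla_y^2g_j(x_j,y_j^{(i)})\,v_j^{(i)}=\mathbf 1[j=i]\,\nabla_yf_i(x_i,y_i^{(i)}),\qquad j\in B_i.$$
Lemma 6 gives $\|v_j^{(i)}\|\le\kappa P_{ji}$. Summing over $i$ proves the second claim.

Now compare two points $x$ and $x'$, marking quantities at $x'$ by a prime. Subtract the optimality conditions and apply Lemma 6, with $A_j$ an averaged Hessian. This gives $|y^{(i)}-y'^{(i)}|\le\kappa P|x-x'|$ for every $i$. So the arguments of $f_j$ and $g_j$ change by at most $p_j$, where
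$$p:=(I+\kappa P)|x-x'|.$$
The difference $v^{(i)}-v'^{(i)}$ solves a system as in Lemma 6 with $\|b_j\|\le Lp_j(\mathbf 1[j=i]+\kappa P_{ji})$. Summing over $i$,
$$\sum_i|v^{(i)}-v'^{(i)}|\le\kappa(1+\kappa)Pp.$$
Substituting into (11) yields
$$|\nabla\hat\Phi(x)-\nabla\hat\Phi(x')|\le L(1+\kappa)(I+\kappa P)^2|x-x'|.$$
The first claim follows because $P$ has norm at most one in both norms. ∎

We now prove Lemma 1.

**Construction.** We use Bernstein's theorem [27, Theorem 8.2]: a function that is analytic and bounded by $M_0$ inside the Bernstein ellipse with parameter $\varrho>1$ is approximated on the focal interval, by a polynomial of degree $r$, to within $2M_0\varrho^{-r}/(\varrho-1)$.

The functions $(1+t/\eta)^{-1}$ and $(1+t/\eta)^{-1/2}$ are analytic and bounded by $2$ on $\operatorname{Re}t\ge-\eta/2$. This half-plane contains the ellipse with foci $0,2$ and parameter $1+\sqrt\eta$. The spectrum of $\Lambda$ lies in $[0,2]$.

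Let $\delta=c\nu^2/(n^2\xi^4)$. For some $r=O(\xi\log(n\xi/\nu))$, both $P$ and $P_\alpha^{1/2}$ are then within $\delta$, in spectral norm, of polynomials in $\Lambda$ of degree $r$. In particular,
$$P_{ij}\le\delta\quad\text{whenever }\operatorname{dist}(i,j)>r.$$
Let $Q$ be the approximation of $P_\alpha^{1/2}$, and let $X=Q^2P_\alpha^{-1}$. In both operator norms, $\|Q-P_\alpha^{1/2}\|\le\sqrt n\delta$ and $\|P_\alpha^{-1}\|\le3/\alpha$. So in both norms,
$$\|Q\|\le2,\qquad\|X-I\|\le\alpha/8.\tag{12}$$
In particular, $Q$ is invertible.

Let $B_i$ be the ball of radius $r+1$ around $i$, and define
$$\hat F(x)=\frac1{2\alpha}x^\top\Lambda x+\hat\Phi(x)+\nu\|x\|^2,\qquad\Psi(u)=\hat F(Qu),\qquad x^+(u)=Q\big(u-\nabla\Psi(u)\big).$$
Write $\hat F(x)=\frac12x^\top P_\alpha^{-1}x+\Omega(x)$. By Lemma 7, $\nabla\Omega$ is $C$-Lipschitz in both norms. Hence $\Psi(u)=\frac12u^\top Xu+\Omega(Qu)$ is $C$-smooth. By (11), it is $\rho$-local with $\rho=4r+2$.

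At $x=0$, an idle ball $B_i$ has $y^{(i)}=v^{(i)}=0$. Together with (11), this proves (c).

**Truncation error.** Lemma 6 with $b_j=-\nabla_yg_j(x_j,0)$ gives $\|y^*(x)\|_\infty\le\kappa(1+\|x\|)$.

The vector $y^{(i)}-1_{B_i}y^*$ solves a system as in Lemma 6 with $b_j=-\beta^{-1}\sum_{k\notin B_i}w_{jk}y_k^*$. This right-hand side vanishes within distance $r$ of $i$. Thus
$$\|y_i^{(i)}-y_i^*\|\le n\delta(\mu\beta)^{-1}\|y^*\|_\infty.$$
By the choice of $\delta$,
$$|\hat\Phi(x)-\Phi(x)|\le\nu^2(1+\|x\|).\tag{13}$$
The difference $\hat\Phi-\Phi$ is $C$-smooth by Lemma 7. A finite difference with step $\nu$ therefore turns (13) into
$$\|\nabla\hat F(x)-\nabla F(x)\|\le C\nu(1+\|x\|).\tag{14}$$

**The output map.** Let $x=Qu$ and $d=\nabla\hat F(x)$. Then $\nabla\Psi(u)=Qd$ and $x^+=x-Q^2d$, so
$$\nabla\hat F(x^+)=(I-X)d+\nabla\Omega(x^+)-\nabla\Omega(x).$$
In both norms, (12) gives $\|d\|\le2\|Xd\|\le(6/\alpha)\|Q^2d\|$, and hence $\|(I-X)d\|\le\|Q^2d\|$. Combining this with (14),
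$$\|\nabla F(x^+)\|_p\le C\|\nabla\Psi(u)\|_p+C\nu(1+\|x^+\|),\qquad p\in\{2,\infty\}.\tag{15}$$

**Part (a).** By (13),
$$\hat F(x)\ge\inf F-2\nu^2+\tfrac\nu2\|x\|^2,\qquad\hat F(0)\le F(0)+\nu^2.\tag{16}$$
This gives coercivity, the gap bound, and
$$\tfrac\nu2\|Qu\|^2\le\Psi(u)-\Psi^*+4n\Delta.$$
Since $\|x^+\|\le\|Qu\|+2\|\nabla\Psi(u)\|$, the gradient bound follows from (15).

Suppose $D<\infty$, and let $\tilde x$ minimize $\hat F$. The inequality $\hat F(\tilde x)\le\hat F(x^*)$, with (13) and (16), gives
$$\|\tilde x\|^2\le6\nu+2\nu\|x^*\|+2\|x^*\|^2\le Cn(D^2+\Delta).$$
Expanding $\hat F$ around its stationary point $\tilde x$ gives
$$4n\Delta\ge\hat F(0)-\hat F(\tilde x)\ge\tfrac12\tilde x^\top P_\alpha^{-1}\tilde x-C\|\tilde x\|^2.$$
By (12), $u^*=Q^{-1}\tilde x$ satisfies $\|u^*\|^2\le2\tilde x^\top P_\alpha^{-1}\tilde x\le Cn(D^2+\Delta)$.

**Part (b).** By Lemma 7 and Assumption 4, $\nabla\hat\Phi(x)=x+b(x)$ with $\|b(x)\|_\infty\le L(1+\kappa)$. Hence
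$$\nabla\Psi(u)-u=(X-I)u+2\nu Q^2u+Qb(Qu).$$
The first claim follows from (12) and $\nu\le1/64$. It implies $\|x^+\|\le C\sqrt n(1+\|u\|_\infty)$, so (15) gives the second claim. ∎

### S2.2 Proof of Lemma 2

Let $a=-\log(1-\theta)\ge\theta$. Give each node $v$ an independent unit-rate Poisson process $t_{v,1}<t_{v,2}<\cdots$ on $(0,\infty)$. Agent $i$ assigns to the point $t_{v,k}$ the score
$$\log t_{v,k}+\frac{a\operatorname{dist}(i,v)}{2\rho}.$$
Let $\zeta_i$ be the difference between its two lowest scores, and set $\chi_i=\lfloor\zeta_i/a\rfloor$. Group the agents of positive height by their lowest-scoring point.

(a) The exponentials of the scores of agent $i$ form a superposition of homogeneous Poisson processes, which is again homogeneous. The ratio of its first point to its second is uniform on $(0,1)$. So $\zeta_i$ is exponential with mean one, and $\Pr[\chi_i\ge t]=e^{-at}$.

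(b) If $\operatorname{dist}(i,j)\le\rho$, the two agents' scores of any point differ by at most $a/2$. The same holds for their order statistics, so $|\zeta_i-\zeta_j|\le a$. If their lowest-scoring points differ, comparing the scores of these two points gives $\zeta_i+\zeta_j\le a$. The heights then cannot both be positive.

(c) Let $H=\log(\max_vt_{v,2}/\min_vt_{v,1})$. By comparison with its own first two points, the two best points of any agent lie within distance $2\rho H/a$ of it. This bounds the cluster diameters and the number of rounds. Finally, $\mathbb E\log\max_vt_{v,2}\le\log2n$ by Jensen's inequality. Also $-\mathbb E\log\min_vt_{v,1}\le\log n+1$, since the minimum is exponential with rate $n$. ∎

### S2.3 Proof of Lemma 3

Fix $t$, and let $\delta=\gamma^{t+1}-\gamma^t$, $U=\{i:\chi_i\ge t+1\}$ and $U'=\{i:\chi_i\ge t\}$. Then $z^{t+1}-z^t=1_U\delta$.

By Lemma 2(b), every $j$ within distance $\rho$ of $U$ lies in $U'$, and so has $z_j^t=\gamma_j^t$. For $i\in U$ and $s\in[0,1]$, locality gives
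$$\nabla_i\Psi(z^t+s1_U\delta)=\nabla_i\Psi(\gamma^t+s1_U\delta),\qquad\nabla_i\Psi(\gamma^t+s\delta)=\nabla_i\Psi(\gamma^t+s1_{U'}\delta).$$

Consider the vector $\nabla\Psi(\gamma^t+s1_U\delta)-\nabla\Psi(\gamma^t+s1_{U'}\delta)$. By smoothness, its norm is at most $s\|1_{\{\chi=t\}}\delta\|$. By locality, it vanishes on the blocks with $\chi_i\ge t+2$. Integrating over $s$ yields
$$\Psi(z^{t+1})-\Psi(z^t)\le\sum_{i\in U}e_i+\tfrac12\|1_{\{\chi=t\}}\delta\|\,\|1_{\{\chi=t+1\}}\delta\|,$$
where $e_i:=\int_0^1\langle\nabla_i\Psi(\gamma^t+s\delta),\delta_i\rangle\,ds$.

The numbers $e_i$ are deterministic and sum to $\Psi(\gamma^{t+1})-\Psi(\gamma^t)$. By Lemma 2(a), each is included with the same probability $(1-\theta)^{t+1}$. By the AM–GM inequality and $\theta\le\frac12$, the last term has expectation at most
$$\tfrac14\theta\big((1-\theta)^t+(1-\theta)^{t+1}\big)\|\delta\|^2\le\theta(1-\theta)^{t+1}\|\delta\|^2.\qquad∎$$

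### S2.4 Proof of Lemma 4

We first record three properties of the best gain.

**Lemma 8.** *(a) The supremum defining $V_{\theta,\lambda}$ may be restricted to eventually constant paths.*

*(b) If $\theta\le\theta'\le1$, then $V_{\theta',\lambda}\le V_{\theta,\lambda}$.*

*(c) If $\theta<1$, $m\ge1$ and $m\theta\le1$, then $V_{\theta,4m\lambda}\le V_{m\theta,\lambda}$.*

*Proof.* (a) Normalize $\Psi^*=0$. Freezing a path at time $k$ lowers its gain by at most $(1-\theta)^k\Psi(\gamma^k)$. If the gain is finite, these numbers are summable, so they tend to zero.

(b) For $\theta<\theta'$, we can write $N_{\theta'}=\min\{N_\theta,N'\}$ in law, with $N'$ an independent geometric variable. Freezing $\gamma$ at time $N'$ gives a random path whose mean gain $J_{\theta,\lambda}$ equals $J_{\theta',\lambda}(\gamma)$.

(c) Let $\gamma$ be eventually constant, with steps $\delta^t=\gamma^{t+1}-\gamma^t$. Mark each time $t\ge1$ independently with probability $1/m$. Let $\bar\gamma$ be the path that visits $\gamma$ at time zero and at the marked times.

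Stopping $\bar\gamma$ after $N_{m\theta}$ steps stops $\gamma$ at a geometric time with parameter $\theta$. So the two endpoints have the same law.

Two steps $s\le t$ belong to the same executed step of $\bar\gamma$ exactly when there is no stop at times $1,\dots,s$ and no mark at times $s+1,\dots,t$. This has probability $(1-\theta)^s(1-1/m)^{t-s}$. Put
$$p_t=(1-\theta)^{t/2}\|\delta^t\|,\qquad\varrho=\frac{1-1/m}{\sqrt{1-\theta}}\le\sqrt{1-1/m}\le1-\frac1{2m}.$$
The expected sum of the squared lengths of the executed steps of $\bar\gamma$ is then at most
$$\sum_{s,t}\varrho^{|s-t|}p_sp_t\le\frac{1+\varrho}{1-\varrho}\sum_tp_t^2\le4m\sum_t(1-\theta)^t\|\delta^t\|^2.$$
Hence $\mathbb EJ_{m\theta,\lambda}(\bar\gamma)\ge J_{\theta,4m\lambda}(\gamma)$. ∎

We now prove Lemma 4.

(a) By (2), the sweep minimizes $\Psi$ jointly over all blocks of positive height. So $\Psi(u')\le\Psi(u)$. Also $\Psi(u')\le\Psi(z^1)$, where $z$ is the truncation of a path from $u$ with $\gamma^1=u^*$. Lemma 3 and smoothness give
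$$\mathbb E[\Psi(u')-\Psi^*]\le\theta(\Psi(u)-\Psi^*)+\theta\|u-u^*\|^2\le\tfrac32\theta\|u-u^*\|^2.$$

(b) Let $\hat\gamma$ be the combined plan of the clusters. Let $\gamma$ be any eventually constant path from $u$, and let $z$ be its truncation. The path $z$ changes only blocks inside clusters. By (2) and (3), gains add over clusters. Therefore $J_{\theta,\theta}(\hat\gamma)\ge\frac12J_{\theta,\theta}(z)$.

By Lemma 2(a),
$$\mathbb E\|z^{t+1}-z^t\|^2=(1-\theta)^{t+1}\|\gamma^{t+1}-\gamma^t\|^2.$$
Inserting this and Lemma 3 into (3) gives
$$\mathbb EJ_{\theta,\theta}(z)\ge(1-\theta)\,J_{\theta',2\theta}(\gamma),\qquad\theta':=1-(1-\theta)^2\le2\theta.$$
Take the supremum over $\gamma$ and use Lemma 8(a) and (b). This yields $\mathbb EJ_{\theta,\theta}(\hat\gamma)\ge\frac14V_{2\theta}(u)$, which is the claim. ∎

### S2.5 Proof of Lemma 5

Let $\theta=b/2$ and $\pi=16a^2/b^2$. Define $Y_0=u$ and $Y_{k+1}=\mathrm{Move}(Y_k,\theta)$ for all $k\ge0$. Let $\mathcal E_k$ be the sum of the squared step lengths in the move from $Y_k$. The output is $Y_{M-1}$, where $M$ is an independent geometric variable with parameter $\pi$.

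Lemma 4(b) gives $\mathbb E\Psi(Y_{M-1})\le\Psi(u)$. Summing the same inequality over $k<M$ gives
$$\frac14\,\mathbb E\sum_{k<M}V_b(Y_k)\le\Psi(u)-\mathbb E\Big[\Psi(Y_M)+\theta\sum_{k<M}\mathcal E_k\Big].\tag{17}$$
Since $\Pr[M>k]=\Pr[M-1=k]/\pi$, the left side equals $\mathbb EV_b(Y_{M-1})/(4\pi)$.

To bound the right side, view the $M$ moves as one sequence of steps. After each step, the process does one of three things:

- it continues its plan, with probability $1-\theta$;
- it makes a new plan, with probability $\theta(1-\pi)$;
- it stops, with probability $\theta\pi$.

The same law arises as follows. First generate an infinite path by making a new plan after each step with probability $\theta(1-\pi)/(1-\theta\pi)$. Then stop this path at an *independent* time $N_{\theta\pi}$. Conditioning on the infinite path shows that the right side of (17) is at most $V_{\theta\pi,\theta}(u)$.

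Finally, let $m=b/(8a)\ge1$. Then $m\theta\pi=a$ and $4ma=\theta$, so Lemma 8(c) gives $V_{\theta\pi,\theta}(u)\le V_a(u)$. Therefore
$$\mathbb EV_b(Y_{M-1})\le4\pi V_a(u)=64\,(a/b)^2\,V_a(u).$$

The stage makes fewer than $1/\pi$ moves in expectation. By Lemma 2(c), each takes $O(\rho\log(2n)/b)$ rounds in expectation, independently of $M$. This gives the stated number of rounds. ∎
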